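\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{Prob}
\renewcommand{\theenumi}{\roman{enumi}}

\title{On equivariant convexity in proper $W$-hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
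The modified Halpern and Tikhonov-Mann iterations in a $W$-hyperbolic space are built from a convexity mapping $W$ (a reversible conical bicombing), which need not commute with the isometries of the space. We prove that a countable group $G$ is amenable if and only if every proper $W$-hyperbolic space on which $G$ acts by isometries has a $G$-equivariant convexity mapping. Every countable nonamenable group acts properly on a proper $W$-hyperbolic space that does not even have an equivariant uniformly continuous midpoint mapping. If such a group acts properly and cocompactly on some proper $W$-hyperbolic space, as the free group of rank two does, then it also acts in this way on one that has no equivariant conical bicombing. As an application, a countable group is amenable if and only if, in proper $W$-hyperbolic spaces, the nonempty fixed point sets of equivariant nonexpansive mappings always admit equivariant nonexpansive retractions.
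\end{abstract}

\maketitle

\section{Introduction}

This paper is about the convex combinations from which fixed point iterations in geodesic spaces are built. The question is best explained by starting with a convex subset $C$ of a normed space and a nonexpansive mapping $T:C\to C$.

The \emph{modified Halpern iteration} \cite{KimXu05}, which extends the iteration of \cite{Hal67}, is given by
\begin{equation}\label{intro-MH}
y_{n+1}=(1-\beta_{n+1})u+\beta_{n+1}\big((1-\lambda_n)y_n+\lambda_nTy_n\big),
\end{equation}
where $u,y_0\in C$ and $\beta_n,\lambda_n\in[0,1]$. Performing the two averaging steps in the opposite order gives the \emph{Tikhonov-Mann iteration} \cite{CheLeu22}. Both respect the affine symmetries of the problem: if an affine isometry $g$ of $C$ commutes with $T$, then applying $g$ to the anchor and to the starting point has the effect of applying $g$ to all iterates.

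Cheval, Kohlenbach and Leu\c{s}tean \cite{CKL23} reduced the two iterations to each other and obtained, for suitable scalars, rates of asymptotic regularity of order $O(1/n)$. Their results hold in all $W$-hyperbolic spaces \cite{Koh05}, where $(1-\lambda)x+\lambda y$ is replaced by an abstract \emph{convexity mapping} $W(x,y,\lambda)$. At this level of generality the metric does not determine $W$, and isometries need not preserve it. This raises the question of whether one can always replace $W$, keeping the metric, by a convexity mapping that commutes with a given group of isometries.

The question matters beyond iterations. In metric geometry, convexity mappings are known as reversible conical bicombings. Equivariance of the bicombing is among the hypotheses of the flat torus theorem in \cite{DesLan16}, of the results on the Farrell-Jones conjecture in \cite{KasRup17}, and of the fixed point theorems in \cite{Bas18}. It is automatic in uniquely geodesic spaces, such as CAT(0) spaces. Lang \cite{Lan13} proved that it can be achieved in injective spaces. By the existence and uniqueness theorems of Descombes and Lang \cite{DesLan15}, it can also be achieved in proper $W$-hyperbolic spaces of finite combinatorial dimension. Basso \cite[Theorem~1.4]{Bas24} constructed, on every proper space with a conical bicombing, a consistent bicombing with a weak convexity property, and obtained its equivariance when the space is compact or injective. As far as we know, the case of general proper spaces has remained open, even for cocompact actions.

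In this paper we show that the answer for proper spaces is negative, and we determine the countable groups for which it is positive. A countable group $G$ is amenable if and only if every proper $W$-hyperbolic space with an isometric action of $G$ has a $G$-equivariant convexity mapping (Theorem~\ref{main}). The main part is the construction of counterexamples (Theorem~\ref{negative}). Every countable nonamenable group acts properly on a proper $W$-hyperbolic space that has no equivariant uniformly continuous midpoint mapping. Moreover, every proper $W$-hyperbolic space with a proper action of such a group is contained, at bounded distance, in one that has no equivariant conical bicombing. Starting from a tree, one gets a cocompact counterexample for the free group of rank two.

For iterations in proper spaces this has the following consequence. If $G$ is amenable, then $W$ can be chosen so that \eqref{intro-MH} commutes with $G$ whenever $T$ does, and the $O(1/n)$ rate is retained. If $G$ is countable and nonamenable, then there is a mapping $T$ commuting with $G$ and having fixed points for which no equivariant method is $T$-asymptotically regular. By a method we mean here any sequence of nonexpansive mappings that leave the fixed points of $T$ in place.

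The construction starts from the compact space of nondecreasing functions $[0,1]\to[0,1]$ with the $L^1$-metric. Inversion of functions is a nonaffine isometry of this space, so it has two different convexity mappings, a fact used by Basso and Miesch \cite{BasMie19}. Two variance inequalities allow us to encode, by convex sets, bounds on the number of coordinates in which each of the two mappings is used. A nonamenable group carries a system of such bounds that can be satisfied, but not invariantly, in the spirit of Block and Weinberger \cite{BloWei92}. We then use injective hulls and Basso's extension theorem \cite{Bas24} to localize this system in a proper space.

The positive part (Theorem~\ref{positive}) holds for continuous actions of all amenable topological groups on proper $W$-hyperbolic spaces. We prove it by running a Halpern iteration on invariant measures over the space of all convexity mappings. Fixed point arguments on the space of bicombings go back to \cite{Bas24}, and the idea of passing from invariant measures to fixed points by making the variance small appears in the recent solution \cite{Var26} of Lau's problem for weak$^*$ compact convex sets.

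\section{$W$-hyperbolic spaces}

\subsection{Convexity mappings}

A \emph{convexity mapping} on a nonempty metric space $(X,d)$ is a mapping $W:X\times X\times[0,1]\to X$ satisfying, for all values of the variables,
$$
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|\,d(x,y),\\[1mm]
\text{(W3)} & W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)} & d(W(x,y,\lambda),W(x',y',\lambda))\le(1-\lambda)d(x,x')+\lambda d(y,y').
\end{array}
$$
The triple $(X,d,W)$ is then a \emph{$W$-hyperbolic space} \cite{Koh05}. By (W1), we have $W(x,y,0)=W(x,x,\lambda)=x$ and $W(x,y,1)=y$. A mapping with these endpoint values that satisfies (W2) and (W4) is called a \emph{conical bicombing}. A nonempty set $C\subseteq X$ is \emph{convex} if $W(x,y,\lambda)\in C$ for all $x,y\in C$ and $\lambda\in[0,1]$. It is then itself a $W$-hyperbolic space.

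\begin{lemma}\label{criterion}
Assume that $W:X\times X\times[0,1]\to X$ satisfies (W3), (W4), the inequality $\le$ in (W2), and $W(x,y,0)=x$. Then $W$ is a convexity mapping.
\end{lemma}
\begin{proof}
By (W3), $W(x,y,1)=y$. Hence, for $\lambda\le\lambda'$,
\[
d(x,y)\le\lambda d(x,y)+d(W(x,y,\lambda),W(x,y,\lambda'))+(1-\lambda')d(x,y),
\]
which gives (W2). In particular, $W(z,z,\lambda)=z$, so (W1) is the case $x'=y'=z$ of (W4).
\end{proof}

It follows that a product of $W$-hyperbolic spaces, with the supremum metric and the coordinatewise convexity mapping, is $W$-hyperbolic whenever this metric is finite. Products carry the supremum metric unless we say otherwise.

\begin{lemma}\label{operations}
Let $(X,d,W)$ be a $W$-hyperbolic space.
\begin{enumerate}
\item\label{op-dist} If $C\subseteq X$ is convex, then
\[
\dist(W(x,y,\lambda),C)\le(1-\lambda)\dist(x,C)+\lambda\dist(y,C).
\]
\item\label{op-retract} If $R$ is a nonexpansive retraction of $X$ onto a subset $X'$, then $R\circ W$ restricts to a convexity mapping on $X'$.
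\item\label{op-mix} If $V,V'$ are convexity mappings on $X$ and $\alpha\in[0,1]$, then so is
\[
(x,y,\lambda)\mapsto W\big(V(x,y,\lambda),V'(x,y,\lambda),\alpha\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For \eqref{op-dist}, take the infimum over $x',y'\in C$ in (W4). For \eqref{op-retract} and \eqref{op-mix}, apply Lemma~\ref{criterion}. The two required identities are immediate. The two inequalities follow from the nonexpansiveness of $R$ in \eqref{op-retract}, and from (W4) for $W$ in \eqref{op-mix}.
\end{proof}

\subsection{Injective hulls}

A metric space $I$ is \emph{injective} if every nonexpansive mapping from a subset of a metric space into $I$ has a nonexpansive extension to the whole space. For a nonempty metric space $Y$, let
\begin{align*}
\Delta(Y)&=\{f:Y\to\R\mid f(y)+f(z)\ge d(y,z)\text{ for all }y,z\in Y\},\\
E(Y)&=\Big\{f\in\Delta(Y)\;\Big|\; f(y)=\sup_{z\in Y}\big(d(y,z)-f(z)\big)\text{ for all }y\in Y\Big\}.
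\end{align*}
With the metric $\|f-f'\|_\infty$, the set $E(Y)$ is Isbell's \emph{injective hull} of $Y$. A bijective isometry $g$ of $Y$ acts on $\Delta(Y)$ and on $E(Y)$ by $gf=f\circ g^{-1}$. We use the following two known results.

\begin{theorem}[{\cite{Isb64}, \cite[Section~3]{Lan13}}]\label{hull}
\mbox{}
\begin{enumerate}
\item $E(Y)$ is complete and injective, and it has a convexity mapping. It is compact if $Y$ is compact.
\item The mapping $y\mapsto d(y,\cdot)$ embeds $Y$ isometrically in $E(Y)$. Under this identification, $d(f,y)=f(y)$ for $f\in E(Y)$ and $y\in Y$.
\item\label{hull-P} There is a mapping $P:\Delta(Y)\to E(Y)$ such that $Pf\le f$, $\|Pf-Pf'\|_\infty\le\|f-f'\|_\infty$, and $P(gf)=gPf$ for all $f,f'\in\Delta(Y)$ and all bijective isometries $g$ of $Y$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.2 and its proof]{Bas24}}]\label{extension}
Every convexity mapping on $Y$ extends to a convexity mapping on $E(Y)$.
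\end{theorem}

Injectivity provides the following truncation.

\begin{lemma}\label{truncation}
Let $I$ be injective and $o\in I$. There is a mapping $\tau:I\times[0,\infty)\to I$ such that
\[
d(\tau(x,r),\tau(x',r'))\le\max\{d(x,x'),|r-r'|\},\qquad d(\tau(x,r),o)\le r,
\]
and $\tau(x,r)=x$ whenever $d(x,o)\le r$.
\end{lemma}
\begin{proof}
Put $\tau(x,r)=x$ if $d(x,o)\le r$, and $\tau(x',0)=o$ for all $x'\in I$. This partial mapping is well defined. It is nonexpansive, since $d(x,o)\le|r-0|$ for points $(x,r)$ of the first kind. Extend it nonexpansively to $I\times[0,\infty)$. Then $d(\tau(x,r),o)=d(\tau(x,r),\tau(x,0))\le r$.
\end{proof}

\subsection{Group actions}

A metric space is \emph{proper} if its closed balls are compact. An action of a discrete group $G$ on $X$ by isometries is \emph{proper} if $\{g\in G\mid d(x,gx)\le r\}$ is finite for all $x\in X$ and $r>0$. It is \emph{cocompact} if the translates of some compact set cover $X$. A convexity mapping or a conical bicombing $W$ is \emph{equivariant} if
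\[
W(gx,gy,\lambda)=gW(x,y,\lambda)\qquad\text{for all }g\in G,\ x,y\in X,\ \lambda\in[0,1].
\]
A point $w$ is a \emph{midpoint} of $x$ and $y$ if $d(x,w)=d(w,y)=\frac12d(x,y)$. A \emph{midpoint mapping} $\mu:X\times X\to X$ selects a midpoint for each pair, and it is equivariant if $\mu(gx,gy)=g\mu(x,y)$. If $W$ is an equivariant conical bicombing, then $W(\cdot,\cdot,\frac12)$ is an equivariant $1$-Lipschitz midpoint mapping.

A topological group is \emph{amenable} if each of its jointly continuous affine actions on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Countable groups carry the discrete topology.

\section{Amenable groups}

In this section, $(X,d,W)$ is a proper $W$-hyperbolic space and $G$ is a topological group acting on $X$ by isometries, the action being jointly continuous. We may assume that $X$ has at least two points.

Let $\cW$ be the set of all convexity mappings on $(X,d)$, with the topology of pointwise convergence. For $V,V'\in\cW$, $g\in G$ and $\alpha\in[0,1]$, define
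\begin{align*}
(gV)(x,y,\lambda)&=gV(g^{-1}x,g^{-1}y,\lambda),\\
(\Phi_\alpha V)(x,y,\lambda)&=W\big(V(x,y,\lambda),W(x,y,\lambda),\alpha\big),\\
\varrho(V,V')&=\sup_{x\ne y,\ \lambda\in[0,1]}\frac{d(V(x,y,\lambda),V'(x,y,\lambda))}{d(x,y)}.
\end{align*}
The equivariant convexity mappings are the fixed points of $G$ in $\cW$. By Lemma~\ref{operations}.\eqref{op-mix}, $\Phi_\alpha$ maps $\cW$ into itself. It is a Halpern step with anchor $W$. Continuity on $\cW$ always refers to pointwise convergence and not to the metric $\varrho$.

\begin{lemma}\label{moduli}
\mbox{}
\begin{enumerate}
\item $\cW$ is a compact Hausdorff space, and the action of $G$ on it is jointly continuous.
\item $\varrho$ is $G$-invariant and $\varrho\le\frac12$.
\item\label{moduli-step} $\Phi_\alpha$ is continuous, $\varrho(\Phi_\alpha V,\Phi_\alpha V')\le(1-\alpha)\varrho(V,V')$, and $\varrho(\Phi_\alpha V,V)\le\frac\alpha2$.
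\end{enumerate}
\end{lemma}
\begin{proof}
(i) The point $V(x,y,\lambda)$ lies in the compact ball with center $x$ and radius $d(x,y)$, and (W1)-(W4) are closed conditions. Thus $\cW$ is compact by Tychonoff's theorem. If a net $(g_j,V_j)$ converges to $(g,V)$, then, by (W4), the distance between $V_j(g_j^{-1}x,g_j^{-1}y,\lambda)$ and $V_j(g^{-1}x,g^{-1}y,\lambda)$ tends to $0$. Hence both converge to $V(g^{-1}x,g^{-1}y,\lambda)$, and $g_jV_j\to gV$.

(ii) Invariance is clear. For $z=V'(x,y,\lambda)$, (W1) and (W2) give
\[
d(z,V(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y)=2\lambda(1-\lambda)d(x,y).
\]

(iii) The first two assertions follow from (W4). By (W2), $\varrho(\Phi_\alpha V,V)=\alpha\varrho(V,W)\le\frac\alpha2$.
\end{proof}

\begin{theorem}\label{positive}
Let an amenable topological group $G$ act jointly continuously and by isometries on a proper $W$-hyperbolic space $X$. Then $X$ has a $G$-equivariant convexity mapping.
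\end{theorem}
\begin{proof}
Let $\cL$ be the set of continuous functions $\cW\to\R$ that are $1$-Lipschitz for $\varrho$. This set is $G$-invariant. It separates the points of $\cW$, as it contains the functions $V\mapsto d(V(x,y,\lambda),z)/d(x,y)$ with $x\ne y$.

The set $\Prob(\cW)$ of Radon probability measures is weak$^*$ compact and convex, and the action of $G$ on it is affine and jointly continuous. Write $\nu(f)=\int f\,d\nu$ and $\Var_\nu(f)=\nu(f^2)-\nu(f)^2$. We construct invariant measures $\nu_n$, $n\ge1$, such that
\begin{equation}\label{variance}
\Var_{\nu_n}(f)\le\frac1{4n}\qquad\text{for all }f\in\cL.
\end{equation}
Since $\varrho\le\frac12$, any invariant measure can serve as $\nu_1$. Given $\nu_n$, consider
\[
K=\Big\{\nu\in\Prob(\cW)\;\Big|\;\int\big(f-\nu_n(f)\big)^2d\nu\le\frac1{4(n+1)}\text{ for all }f\in\cL\Big\}.
\]
This set is compact and convex. It is $G$-invariant because $\cL$ and $\nu_n$ are. Put $\alpha=\frac1{n+1}$ and let $f\in\cL$. By Lemma~\ref{moduli}.\eqref{moduli-step}, we have $(f\circ\Phi_\alpha)/(1-\alpha)\in\cL$ and $|f\circ\Phi_\alpha-f|\le\frac\alpha2$. Therefore
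\begin{align*}
\int\big(f\circ\Phi_\alpha-\nu_n(f)\big)^2d\nu_n
&=\Var_{\nu_n}(f\circ\Phi_\alpha)+\big(\nu_n(f\circ\Phi_\alpha-f)\big)^2\\
&\le\frac{(1-\alpha)^2}{4n}+\frac{\alpha^2}4=\frac1{4(n+1)}.
\end{align*}
So $K$ contains the image of $\nu_n$ under $\Phi_\alpha$. By amenability, $K$ contains an invariant measure $\nu_{n+1}$. It satisfies \eqref{variance}, since the variance of $f$ is at most its mean square deviation from any constant.

A cluster point $\nu$ of $(\nu_n)$ is invariant and has $\Var_\nu(f)=0$ for all $f\in\cL$. Thus every $f\in\cL$ is constant on the support of $\nu$. The support is therefore a single point, and this point is fixed by $G$.
\end{proof}

\section{A compact space with two convexity mappings}

\subsection{Nondecreasing functions}

Let $F$ be the set of nondecreasing functions $x:[0,1]\to[0,1]$, identified when they agree almost everywhere, with the metric $d(x,y)=\int_0^1|x-y|$. It has diameter $1$ and is compact by Helly's selection theorem. Let $\zero$ and $\one$ be the constant functions with values $0$ and $1$, and put $m(x)=\int_0^1x$. Then
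\begin{equation}\label{mean}
d(x,\zero)=m(x),\qquad d(x,\one)=1-m(x).
\end{equation}

The \emph{inverse} $x^*\in F$ of $x\in F$ is defined by letting $x^*(t)$ be the Lebesgue measure of $\{s\mid x(s)\le t\}$. If $x(s)\le t$, then $x^*(t)\ge s$, and if $x(s)>t$, then $x^*(t)\le s$. Hence the subgraph $U_x=\{(s,t)\in[0,1]^2\mid t<x(s)\}$ satisfies, up to a null set,
\begin{equation}\label{subgraph}
U_x=\{(s,t)\in[0,1]^2\mid x^*(t)<s\}.
\end{equation}
Thus $U_{x^*}$ is the reflection in the diagonal of the complement of $U_x$. As $d(x,y)$ is the area of the symmetric difference of $U_x$ and $U_y$, inversion is an isometric involution of $F$. Furthermore, $m(x^*)=1-m(x)$.

As in \cite{BasMie19}, we obtain two convexity mappings on $F$:
\[
W_0(x,y,\lambda)=(1-\lambda)x+\lambda y,\qquad W_1(x,y,\lambda)=\big((1-\lambda)x^*+\lambda y^*\big)^*.
\]
If $x$ is read as the quantile function of a probability measure, these are displacement interpolation \cite{McC97} and mixture, respectively. Define
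\[
v_1(x)=\int_0^1x^2-m(x)^2,\qquad v_0(x)=v_1(x^*).
\]

\begin{lemma}\label{two}
Let $x,y\in F$, $\lambda\in[0,1]$ and $i,j\in\{0,1\}$. Then:
\begin{enumerate}
\item\label{two-mean} $m(W_i(x,y,\lambda))=(1-\lambda)m(x)+\lambda m(y)$.
\item\label{two-var} With the Kronecker symbol $\delta_{ij}$,
\[
v_j(W_i(x,y,\lambda))\le(1-\lambda)v_j(x)+\lambda v_j(y)+\delta_{ij}\lambda(1-\lambda)\big(m(x)-m(y)\big)^2.
\]
\item\label{two-lip} $|v_j(x)-v_j(y)|\le2d(x,y)$.
\item\label{two-sum} $v_0(x)+v_1(x)\ge\frac16-2\big(m(x)-\frac12\big)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\eqref{two-mean} is clear for $i=0$. For $i=1$, use that $m(x^*)=1-m(x)$.

\eqref{two-var} Since $W_i(x,y,\lambda)^*=W_{1-i}(x^*,y^*,\lambda)$, we may assume that $j=1$. The case $i=0$ holds because $v_1$ is a positive semidefinite quadratic form. For $i=1$, we get from \eqref{subgraph} that
\[
\int_0^1x^2=\iint_{U_x}2t\,ds\,dt=\int_0^12t\big(1-x^*(t)\big)dt.
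\]
This is an affine function of $x^*$, so $\int_0^1W_1(x,y,\lambda)^2=(1-\lambda)\int_0^1x^2+\lambda\int_0^1y^2$. Now use \eqref{two-mean} and the identity
\begin{equation}\label{square}
\big((1-\lambda)c+\lambda c'\big)^2=(1-\lambda)c^2+\lambda c'^2-\lambda(1-\lambda)(c-c')^2.
\end{equation}

\eqref{two-lip} We may again assume that $j=1$. Then
\[
v_1(x)-v_1(y)=\int_0^1(x-y)\big(x+y-m(x)-m(y)\big),
\]
and the second factor has absolute value at most $2$.

\eqref{two-sum} By \eqref{subgraph},
\begin{align*}
\int_0^1x^2+\int_0^1(x^*)^2&=\iint_{U_x}2t\,ds\,dt+\iint_{[0,1]^2\setminus U_x}2s\,ds\,dt\\
&\ge\iint_{[0,1]^2}2\min\{s,t\}\,ds\,dt=\frac23.
\end{align*}
Subtract $m(x)^2+(1-m(x))^2=\frac12+2(m(x)-\frac12)^2$.
\end{proof}

\begin{remark}\label{nonproper}
Lemma~\ref{two} already shows that properness cannot be replaced by completeness in Theorem~\ref{positive}. Let $X$ consist of those $(x_n)\in F^{\Z}$ for which $v_1(x_n)\to0$ as $n\to\infty$ and $v_0(x_n)\to0$ as $n\to-\infty$. By \eqref{two-lip}, $X$ is complete in the supremum metric. By \eqref{two-var}, it is convex if we use $W_0$ in the coordinates $n\ge0$ and $W_1$ in the others. The shift is an isometry of $X$ that fixes the constant sequences $\zero$ and $\one$. By \eqref{mean} and \eqref{two-sum}, it fixes none of their midpoints.
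\end{remark}

\subsection{Convex constraints}\label{constraints}

Let $I=E(F)$. This space is compact and injective. It has diameter $1$, since every $f\in E(F)$ satisfies $0\le f\le1$. Using Theorem~\ref{extension}, we fix extensions of $W_0$ and $W_1$ to convexity mappings on $I$, denoted by the same symbols.

Let $k\ge1$ be an integer and $N=2k$. Define $D\subseteq I^N\times I^N$ to be the set of all $(\xi,\eta)\in F^N\times F^N$ such that, for some $c\in[0,1]$,
\begin{equation}\label{def-D}
m(\xi_i)=m(\eta_i)=c\ \text{ for all }i,\qquad\sum_{i=1}^N\big(v_0(\xi_i)+v_1(\eta_i)\big)\le k\,c(1-c).
\end{equation}
The set $D$ is compact and contains $(\zero,\dots,\zero)$ and $(\one,\dots,\one)$.

\begin{proposition}\label{D-convex}
Let $\omega_1,\dots,\omega_N,\omega'_1,\dots,\omega'_N\in\{0,1\}$ be such that
\[
|\{i\mid\omega_i=0\}|+|\{i\mid\omega'_i=1\}|\le k.
\]
Then $D$ is convex for the convexity mapping on $I^N\times I^N$ that uses $W_{\omega_i}$ in the coordinate $\xi_i$ and $W_{\omega'_i}$ in the coordinate $\eta_i$.
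\end{proposition}
\begin{proof}
Take two points of $D$, with constants $c$ and $c'$, and form their combination with parameter $\lambda$. Its coordinates lie in $F$. By Lemma~\ref{two}.\eqref{two-mean}, they all have mean $c_\lambda=(1-\lambda)c+\lambda c'$. When Lemma~\ref{two}.\eqref{two-var} is applied to the $2N$ terms of the sum in \eqref{def-D}, the Kronecker symbol equals $1$ at most $k$ times. So the sum is at most
\[
k\big((1-\lambda)c(1-c)+\lambda c'(1-c')+\lambda(1-\lambda)(c-c')^2\big)\stackrel{\eqref{square}}{=}k\,c_\lambda(1-c_\lambda).\qedhere
\]
\end{proof}

\begin{proposition}\label{D-gap}
Let $\delta=\frac1{200}$. Assume that $(\xi,\eta)\in I^N\times I^N$ satisfies
\[
\dist((\xi,\eta),D)\le\delta,\qquad d(\xi_1,\zero)\le\tfrac12,\qquad d(\xi_1,\one)\le\tfrac12.
\]
Then $d(\xi_i,\eta_i)>\delta$ for some $i$.
\end{proposition}
\begin{proof}
Choose $(\xi',\eta')\in D$ within distance $\delta$ of $(\xi,\eta)$, and let $c$ be its constant. By \eqref{mean} applied to $\xi'_1$, we have $|c-\frac12|\le\delta$. Suppose that $d(\xi_i,\eta_i)\le\delta$ for all $i$. Then $d(\xi'_i,\eta'_i)\le3\delta$, and parts \eqref{two-lip} and \eqref{two-sum} of Lemma~\ref{two} give
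\[
v_0(\xi'_i)+v_1(\eta'_i)\ge v_0(\xi'_i)+v_1(\xi'_i)-6\delta\ge\frac16-2\delta^2-6\delta>\frac18.
\]
The sum over $i$ exceeds $N/8=k/4\ge kc(1-c)$, contradicting \eqref{def-D}.
\end{proof}

\section{Nonamenable groups}

Throughout this section, $G$ is a countable nonamenable group with identity element $1$.

\subsection{Assigning edges to vertices}

Given $s_1,\dots,s_N\in G$, not necessarily distinct, put $\cE=G\times\{1,\dots,N\}$. We regard $(g,i)\in\cE$ as an edge whose $0$-end is $g$ and whose $1$-end is $gs_i$. The next lemma is a standard consequence of the theorems of Kesten and Hall.

\begin{lemma}\label{assignment}
There are $k\ge1$, elements $s_1,\dots,s_N\in G$ with $N=2k$, and a mapping $\omega:\cE\to\{0,1\}$ such that, for all $g\in G$,
\begin{equation}\label{count}
|\{i\mid\omega(g,i)=0\}|+|\{i\mid\omega(gs_i^{-1},i)=1\}|\le k.
\end{equation}
\end{lemma}
\begin{proof}
Some finite symmetric set $S\subseteq G$ generates a nonamenable subgroup. By Kesten's theorem \cite{Kes59}, applied on each coset of this subgroup, the operator $(\Pi f)(g)=\frac1{|S|}\sum_{s\in S}f(gs)$ has norm less than $1$ on $\ell^2(G)$. Choose $n$ with $\|\Pi^n\|\le\frac12$ and put $k=|S|^n$. Let $s_1,\dots,s_N$ list the products of all $n$-tuples of elements of $S$, each tuple being used twice. If $Q\subseteq G$ is finite, with indicator function $\chi_Q$, then the number of edges with both ends in $Q$ is
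\[
N\langle\Pi^n\chi_Q,\chi_Q\rangle\le k|Q|.
\]

Associate with the edge $(g,i)$ the finite set $\{g,gs_i\}\times\{1,\dots,k\}$. By the last estimate, the sets associated with any $r$ distinct edges have at least $r$ elements in their union. By the marriage theorem for families of finite sets \cite{Hal48}, these sets have distinct representatives. Hence each edge can be assigned to one of its ends so that no vertex receives more than $k$ edges. Let $\omega$ record which end is chosen.
\end{proof}

For the free group on $s_1,s_2$, one can take $k=1$ and assign each edge of the Cayley tree to the end that is farther from the identity.

We fix $k,N,s_i,\omega$ as in Lemma~\ref{assignment}, and let $I$ and $D$ be as in Subsection~\ref{constraints}. For a point $z$ of a metric space on which $G$ acts by isometries, let
\[
\ell(z)=\max_{1\le i\le N}d(z,s_iz).
\]
If the space has an equivariant conical bicombing, then any two points $z_0,z_1$ have a midpoint $w$ with $\ell(w)\le\max\{\ell(z_0),\ell(z_1)\}$. We now construct proper spaces in which this fails.

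\subsection{The construction}

\begin{proposition}\label{construction}
Let $G$ act by isometries on a proper $W$-hyperbolic space $B$, and let $A\subseteq B$ be a nonempty set such that
\begin{itemize}
\item[(A1)] $\ell(a)\le1$ for all $a\in A$;
\item[(A2)] every bounded subset of $B$ meets $gA$ for only finitely many $g\in G$.
\end{itemize}
Then there is a proper $W$-hyperbolic space $X$ on which $G$ acts by isometries and which has the following properties.
\begin{enumerate}
\item\label{con-embed} $B$ embeds isometrically and equivariantly in $X$, and every point of $X$ is within distance $100$ of $B$.
\item\label{con-gap} For every $a\in A$ there are $z_0,z_1\in X$ with $d(z_0,z_1)=1$ and $\ell(z_0),\ell(z_1)\le\ell(a)$ such that every midpoint $w$ of $z_0$ and $z_1$ satisfies $\ell(w)>\frac1{200}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider the product
\[
Z=B\times I^{\cE}\times[0,100]^G
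\]
with the supremum metric. We write its points as $(p,x,t)$, where $x=(x_{g,i})$ and $t=(t_g)$. The group $G$ acts on $Z$ by isometries:
\[
h(p,x,t)=(hp,hx,ht),\qquad(hx)_{g,i}=x_{h^{-1}g,i},\qquad(ht)_g=t_{h^{-1}g}.
\]
We make $Z$ a $W$-hyperbolic space by using the given convexity mapping on $B$, the mapping $W_{\omega(g,i)}$ in the coordinate $x_{g,i}$, and ordinary convex combinations in the coordinates $t_g$. No equivariance is claimed for this convexity mapping.

For $x\in I^{\cE}$ and $g\in G$, collect the coordinates of the edges at $g$ in
\[
x[g]=\big((x_{g,i})_{i=1}^N,(x_{gs_i^{-1},i})_{i=1}^N\big)\in I^N\times I^N.
\]
Then $(hx)[g]=x[h^{-1}g]$. Define
\begin{equation}\label{def-Y}
Y=\Big\{(p,x,t)\in Z\;\Big|\;\dist(x[g],D)+\frac{t_g}{100}\le1\text{ for all }g\in G\Big\}.
\end{equation}
The coordinate $t_g$ acts as a switch. For $t_g=100$, the condition at $g$ says that $x[g]\in D$. For $t_g=0$ it always holds, since $I$ has diameter $1$. The set $Y$ is closed and $G$-invariant.

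\medskip
\noindent{\bf Claim 1:} $Y$ is convex.

\noindent{\bf Proof of claim:} Fix $g\in G$. On the coordinates in $x[g]$, the convexity mapping of $Z$ acts as in Proposition~\ref{D-convex}, with $\omega_i=\omega(g,i)$ and $\omega'_i=\omega(gs_i^{-1},i)$. By \eqref{count}, $D$ is convex for this mapping. By Lemma~\ref{operations}.\eqref{op-dist}, the inequality in \eqref{def-Y} is preserved under convex combinations.\hfill$\blacksquare$

\medskip
Next we cut $Y$ down to a proper space. For $g\in G$, define $1$-Lipschitz functions on $B$ by
\[
\varphi_g(p)=\max\{100-\dist(p,gA),0\},\qquad\psi_g(p)=\max\{102-\dist(p,gA),0\}.
\]
They satisfy $\varphi_{hg}(hp)=\varphi_g(p)$ and $\psi_{hg}(hp)=\psi_g(p)$. Hence
\[
X=\big\{(p,x,t)\in Y\mid t_g\le\varphi_g(p)\text{ and }d(x_{g,i},\zero)\le\psi_g(p)\text{ for all }g,i\big\}
\]
is a closed $G$-invariant subset of $Z$.

\medskip
\noindent{\bf Claim 2:} There is an equivariant nonexpansive retraction $R$ of $Y$ onto $X$.

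\noindent{\bf Proof of claim:} Let $\tau$ be given by Lemma~\ref{truncation} for $I$ and $o=\zero$. Put $R(p,x,t)=(p,x',t')$, where
\[
x'_{g,i}=\tau(x_{g,i},\psi_g(p)),\qquad t'_g=\min\{t_g,\varphi_g(p)\}.
\]
Each coordinate of $R$ is nonexpansive, hence so is $R$. Clearly $R$ is equivariant and fixes the points of $X$. Its values satisfy the two inequalities in the definition of $X$. It remains to check that they lie in $Y$.

Fix $g\in G$. If $\varphi_g(p)=0$, then $t'_g=0$, and the condition at $g$ holds. Otherwise $\dist(p,gA)<100$. By (A1), $d(ga,gs_i^{-1}a)=d(s_ia,a)\le1$ for all $a\in A$, so $\dist(p,gs_i^{-1}A)<101$ for all $i$. Thus $\psi_g(p)$ and all $\psi_{gs_i^{-1}}(p)$ are at least $1$, the diameter of $I$. It follows that $x'[g]=x[g]$. As $t'_g\le t_g$, the condition at $g$ holds in this case too.\hfill$\blacksquare$

\medskip
By Claims 1 and 2 and Lemma~\ref{operations}.\eqref{op-retract}, $X$ is a $W$-hyperbolic space.

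\medskip
\noindent{\bf Claim 3:} $X$ is proper.

\noindent{\bf Proof of claim:} The first coordinates of the points of a closed ball in $X$ lie in a compact ball $B_0\subseteq B$. By (A2), there is a finite set $Q\subseteq G$ such that $\varphi_g$ and $\psi_g$ vanish on $B_0$ for $g\notin Q$. For these $g$, all points of our ball have $t_g=0$ and $x_{g,i}=\zero$. So the ball is isometric to a closed subset of the compact space $B_0\times I^{Q\times\{1,\dots,N\}}\times[0,100]^Q$.\hfill$\blacksquare$

\medskip
We denote constant families by their values. The mapping $p\mapsto(p,\zero,0)$ is an equivariant isometric embedding of $B$ in $X$, and $(p,x,t)$ is within distance $100$ of $(p,\zero,0)$. This proves \eqref{con-embed}.

To prove \eqref{con-gap}, let $a\in A$. Since $D$ contains the two constant tuples, the points $(a,\zero,100)$ and $(a,\one,100)$ belong to $Y$. Put
\[
z_0=R(a,\zero,100),\qquad z_1=R(a,\one,100).
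\]
Constant families are fixed by $G$, and $R$ is equivariant and nonexpansive. Hence $\ell(z_0),\ell(z_1)\le\ell(a)$ and $d(z_0,z_1)\le1$.

At the identity of $G$ we have $\varphi_1(a)=100$ and $\psi_1(a)=102$. So the coordinate $t_1$ equals $100$ in both points, while the coordinate $x_{1,1}$ equals $\zero$ in $z_0$ and $\one$ in $z_1$. In particular, $d(z_0,z_1)=1$. If $w=(p,x,t)\in X$ is a midpoint of $z_0$ and $z_1$, then
\[
d(x_{1,1},\zero)\le\tfrac12,\qquad d(x_{1,1},\one)\le\tfrac12,\qquad t_1\ge100-\tfrac12.
\]
The last inequality and \eqref{def-Y} give $\dist(x[1],D)\le\frac1{200}$. By Proposition~\ref{D-gap}, there is an $i$ such that
\[
\frac1{200}<d(x_{1,i},x_{s_i^{-1},i})=d(x_{1,i},(s_ix)_{1,i})\le d(w,s_iw)\le\ell(w).\qedhere
\]
\end{proof}

\subsection{Spaces without equivariant convexity}

To apply Proposition~\ref{construction} to an arbitrary $G$, we need a space $B$. We use a version of the familiar horoball construction, in which distances in $G$ are distorted logarithmically.

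\begin{lemma}\label{base}
$G$ acts properly by isometries on a proper $W$-hyperbolic space $B$ that contains a set $A$ satisfying (A1), (A2) and $\inf_{a\in A}\ell(a)=0$.
\end{lemma}
\begin{proof}
Enumerate the elements of $G$, give the $n$-th element and its inverse the weight $n$ as generators, and let $|g|$ be the resulting weighted word length. It is symmetric and subadditive, and its sublevel sets are finite. Then $d(g,h)=\ln(1+|g^{-1}h|)$ is a left-invariant metric on $G$ with finite balls. Let $B=E(G,d)$. By Theorem~\ref{hull}, $B$ is a complete $W$-hyperbolic space containing $G$. The action of $G$ on $B$ is proper because the balls in $G$ are finite.

We show that the ball $B_r=\{f\in B\mid f(1)\le r\}$ with center $1$ is compact. For $g,h\in G$,
\[
d(g,h)-d(1,g)-d(1,h)\le\ln\frac{1+|g|+|h|}{(1+|g|)(1+|h|)}\le\ln\Big(\frac1{1+|g|}+\frac1{1+|h|}\Big).
\]
So there is a finite set $Q\subseteq G$ containing $1$ such that the left-hand side is at most $-2r$ whenever $g,h\notin Q$. For such $g,h$ and for $f\in B_r$, we have $f(h)\ge d(1,h)-r$, hence
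\[
d(g,h)-f(h)\le d(1,g)-r\le d(g,1)-f(1).
\]
Consequently, $f(g)=\max_{h\in Q}(d(g,h)-f(h))$ for all $g\notin Q$. Thus restriction to $Q$ embeds $B_r$ isometrically in $\R^Q$ with the maximum norm. Being bounded and complete, $B_r$ is compact.

For $n\ge1$, let $f_n(g)=\ln(n+|g|)-\frac12\ln n$. Then
\[
f_n(g)+f_n(h)\ge\ln(n+|g|+|h|)\ge d(g,h),
\]
so $f_n\in\Delta(G)$. Put $a_n=Pf_n$, with $P$ as in Theorem~\ref{hull}.\eqref{hull-P}. For every $s\in G$,
\[
d(a_n,sa_n)\le\|f_n-sf_n\|_\infty\le\frac{|s|}n.
\]
Therefore $A=\{a_n\mid n>\max_i|s_i|\}$ satisfies (A1) and $\inf_{a\in A}\ell(a)=0$.

Finally, $a_n(g)\ge d(g,h)-a_n(h)\ge d(g,h)-f_n(h)$ for all $g,h$. As $G$ is infinite, we may let $|h|\to\infty$, which gives $a_n(g)\ge\frac12\ln n$. Hence $d(ga_n,1)=a_n(g^{-1})\ge\frac12\ln n$ for all $g$. So $ga_n\in B_r$ is possible for only finitely many $n$. For each of these $n$ it holds for only finitely many $g$, since the action is proper. This is (A2).
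\end{proof}

\begin{theorem}\label{negative}
Let $G$ be a countable nonamenable group.
\begin{enumerate}
\item\label{neg-uc} $G$ acts properly by isometries on a proper $W$-hyperbolic space that has no equivariant uniformly continuous midpoint mapping.
\item\label{neg-cc} Assume that $G$ acts properly by isometries on a proper $W$-hyperbolic space $B$, and let $L\ge1$. Then the action extends to a proper action by isometries on a proper $W$-hyperbolic space $X$ that contains $B$ isometrically, lies within bounded distance of $B$, and has no equivariant $L$-Lipschitz midpoint mapping. If the action on $B$ is cocompact, then so is the action on $X$.
\end{enumerate}
In particular, none of these spaces has an equivariant conical bicombing.
\end{theorem}
\begin{proof}
If $X$ is obtained from $B$ by Proposition~\ref{construction}, then $X$ is proper and lies within bounded distance of $B$. So properness and cocompactness of the action pass from $B$ to $X$. If $\mu$ is an equivariant midpoint mapping on $X$, then Proposition~\ref{construction}.\eqref{con-gap} provides, for each $a\in A$, points $z_0,z_1$ and an index $i$ such that
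\begin{equation}\label{jump}
\max_{j=0,1}d(z_j,s_iz_j)\le\ell(a),\qquad d\big(\mu(z_0,z_1),\mu(s_iz_0,s_iz_1)\big)>\frac1{200}.
\end{equation}

\eqref{neg-uc} Take $B$ and $A$ from Lemma~\ref{base}. As $\ell(a)$ can be arbitrarily small, \eqref{jump} shows that $\mu$ is not uniformly continuous.

\eqref{neg-cc} Choose $a\in B$ and multiply the metric of $B$ by a positive constant so that $\ell(a)\le\frac1{200L}$. The set $A=\{a\}$ satisfies (A1), and it satisfies (A2) because the action is proper. By \eqref{jump}, $\mu$ is not $L$-Lipschitz. Dividing the metric of $X$ by the same constant restores the metric of $B$ and does not change Lipschitz constants.
\end{proof}

\begin{remark}
Part \eqref{neg-cc} gives cocompact counterexamples for all nonamenable groups that act properly and cocompactly on proper CAT(0) spaces, among them the free groups of finite rank at least two and the fundamental groups of closed hyperbolic manifolds. The two pairs compared in \eqref{jump} have the same length. So these spaces do not even have an equivariant choice of geodesics $\gamma_{xy}:[0,1]\to X$ for which $t\mapsto d(\gamma_{xy}(t),\gamma_{x'y'}(t))$ is convex whenever $d(x,y)=d(x',y')$. Thus the equivariance statement of \cite[Theorem~1.4]{Bas24} does not extend from compact spaces to proper cocompact ones.
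\end{remark}

\section{Equivariant iterations}

Let $(X,d,W)$ be a $W$-hyperbolic space and $T:X\to X$ a nonexpansive mapping whose fixed point set $\Fix(T)$ is nonempty. The following notion makes no reference to $W$.

\begin{definition}
A \emph{regular scheme} for $T$ is a sequence of nonexpansive mappings $H_n:X\to X$ that fix every point of $\Fix(T)$ and satisfy $\lim_{n\to\infty}d(H_nu,TH_nu)=0$ for all $u\in X$.
\end{definition}

The modified Halpern iteration, started at its anchor, is an example. Let $\lambda\in(0,1]$, $\beta_1=0$ and $\beta_n=1-\frac2n$ for $n\ge2$, and put
\begin{equation}\label{scheme}
H_0u=u,\qquad H_{n+1}u=W\big(u,W(H_nu,TH_nu,\lambda),\beta_{n+1}\big).
\end{equation}
By induction and (W4), each $H_n$ is nonexpansive and fixes the points of $\Fix(T)$. It is proved in \cite[Subsection~4.1]{CKL23} that
\begin{equation}\label{rate}
d(H_nu,TH_nu)\le\frac{4M}{\lambda(n+1)}
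\end{equation}
whenever $p\in\Fix(T)$ and $M\ge4d(u,p)$ is a positive integer. The Tikhonov-Mann iteration with the same anchor, starting point and scalars has $(n+1)$-st iterate $W(H_nu,TH_nu,\lambda)$ \cite[Section~3]{CKL23}, so it is a regular scheme as well. Both schemes are equivariant when $W$ and $T$ are.

We can now state the full characterization.

\begin{theorem}\label{main}
Let $G$ be a countable group. Below, $X$ ranges over the proper $W$-hyperbolic spaces on which $G$ acts by isometries, and $T$ ranges over the $G$-equivariant nonexpansive self-mappings of such spaces with $\Fix(T)\ne\emptyset$. The following are equivalent.
\begin{enumerate}
\item $G$ is amenable.
\item Every $X$ has an equivariant convexity mapping.
\item Every $T$ has a regular scheme consisting of equivariant mappings.
\item For every $T$ there is an equivariant nonexpansive retraction of its domain onto $\Fix(T)$.
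\item Every $X$ has an equivariant uniformly continuous midpoint mapping.
\end{enumerate}
If these hold, then the scheme in (iii) can be chosen to satisfy \eqref{rate}.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is a case of Theorem~\ref{positive}.

(ii)$\Rightarrow$(iii) Use \eqref{scheme} with an equivariant convexity mapping. This also proves the last assertion.

(iii)$\Rightarrow$(iv) Let $p\in\Fix(T)$. Since $d(H_nu,p)\le d(u,p)$ and the space is proper, $(H_nu)$ has a limit $Hu$ along a fixed nonprincipal ultrafilter. The mapping $H$ is nonexpansive and equivariant, and it fixes the points of $\Fix(T)$. Furthermore, $d(Hu,THu)=\lim_nd(H_nu,TH_nu)=0$.

(iv)$\Rightarrow$(v) Give $X\times X$ the diagonal action and the metric
\[
d'\big((x,y),(x',y')\big)=\tfrac12d(x,x')+\tfrac12d(y,y').
\]
With the coordinatewise convexity mapping, it is a proper $W$-hyperbolic space. The mapping $T(x,y)=(y,x)$ is an equivariant isometry whose fixed point set is the diagonal. An equivariant nonexpansive retraction onto the diagonal has the form $(x,y)\mapsto(\mu(x,y),\mu(x,y))$, where $\mu$ is equivariant, $\mu(x,x)=x$ and
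\[
d(\mu(x,y),\mu(x',y'))\le\tfrac12d(x,x')+\tfrac12d(y,y').
\]
Taking $(x',y')=(x,x)$ and $(x',y')=(y,y)$ shows that $\mu(x,y)$ is a midpoint of $x$ and $y$.

(v)$\Rightarrow$(i) follows from Theorem~\ref{negative}.\eqref{neg-uc}.
\end{proof}

\section{Conclusions}

For countable groups acting on proper $W$-hyperbolic spaces, amenability is exactly the condition under which the convexity mapping can always be made equivariant. In the amenable case, the modified Halpern and Tikhonov-Mann iterations can be made to respect the symmetries without losing their rates. In the nonamenable case, even an isometric involution commuting with the group may have no equivariant regular scheme. Equivariance of a conical bicombing is therefore an additional hypothesis, also for proper cocompact actions.

Three questions are left open. Our spaces contain copies of $F$ and so are infinite-dimensional. By \cite{DesLan15}, no proper counterexample has finite combinatorial dimension, but we do not know whether one can have finite topological dimension. Next, Theorem~\ref{positive} holds for topological groups, while we have proved its converse only for countable discrete groups, so the converse for second countable locally compact groups remains to be settled. Finally, Theorem~\ref{negative} concerns a given space with a given metric. It does not decide whether every group acting properly and cocompactly on a proper $W$-hyperbolic space also acts in this way on some other such space that has an equivariant convexity mapping.

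\end{document}
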